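# Minimax sure screening for ultrahigh-dimensional Cox models under covariate-dependent censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Screening methods for survival data are often presented under the assumption that the survival and censoring times are independent given all covariates. We determine how large a coefficient must be for its retention to be guaranteed under this assumption, when smaller coefficients may also be present. The setting is a Cox model with at most $s$ nonzero coefficients, a coefficient vector of bounded Euclidean norm, and a baseline hazard bounded above and below. The covariates are nondegenerate and sub-Gaussian, and their regressions on one another are known or accurately estimated. The censoring hazard is bounded but otherwise arbitrary. For sample size $n$, dimension $p\ge n^3$ and $N=n/\log p\ge4$, the minimax threshold is of order $N^{-1/2}$, $s^{1/2}N^{-3/4}$, $s^{1/6}N^{-1/2}$ or $N^{-1/3}$, with transitions at $s=N^{1/2}$, $N^{3/4}$ and $N$. A polynomial-time procedure based on reweighted early deaths attains it without knowledge of $s$. For independent covariates, the best threshold of a marginal ranking is $N^{-1/3}$ as soon as $s\ge2$.

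*Keywords:* Covariate-dependent censoring; Cox model; Minimax rate; Sure screening property; Variable screening

## 1. Introduction

Genomic studies of survival record thousands of covariates on a few hundred patients at most. Their analysis commonly begins with screening (Fan and Lv, 2008), which reduces the $p$ covariates to a short list. A variable discarded at this stage is lost to every later model. It is therefore important to know how strong an effect must be for its retention to be guaranteed.

Many screening methods are available for censored responses. For example, Zhao and Li (2012) ranked marginal Cox fits; Gorst-Rasmussen and Scheike (2013) used a statistic of log-rank type; He et al. (2013) and Song et al. (2014) used quantiles and ranks; Chen et al. (2026) adapted Chatterjee's correlation. Our starting point is Liu et al. (2018), who extended the fused Kolmogorov filter of Mai and Zou (2015) by comparing Kaplan–Meier curves across slices of each covariate. Their theorem states that marginal effects of order $(\log p/n)^{1/2}$, up to logarithmic factors in $n$, are retained. The independence that they assume is between the survival time $T$ and the censoring time $C$ given the whole covariate vector $\mathbf Z$.

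This assumption is standard, but it does not imply independence within a slice of one covariate. Gorst-Rasmussen and Scheike (2013) already observed that such censoring complicates marginal screening, and they treated special cases. Joint methods for the Cox model do allow it. The lasso has Euclidean error of order $(s\log p/n)^{1/2}$ under suitable conditions (Huang et al., 2013). Debiased methods reach the parametric rate for single coefficients, but their theory needs at least $s=o(\sqrt n/\log p)$ (Fang et al., 2017; Yu et al., 2021). In sparse linear regression, this restriction is necessary when the design covariance is unknown and disappears when it is known (Cai and Guo, 2017). To our knowledge, the cost of the censoring itself has not been determined.

We determine this cost for the Cox model with a bounded censoring hazard, under the design and boundedness conditions C1–C3 below. Put $N=n/\log p$. For $N\ge4$ and $p\ge n^3$, the smallest coefficient that can be retained uniformly in a list of at most $n$ variables is of order

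$$
\theta_s=\begin{cases}
N^{-1/2}, & s\le N^{1/2},\\
s^{1/2}N^{-3/4}, & N^{1/2}\le s\le N^{3/4},\\
s^{1/6}N^{-1/2}, & N^{3/4}\le s\le N,\\
N^{-1/3}, & s\ge N.
\end{cases}\tag{1}
$$

When censoring is independent of the covariates, the order is $N^{-1/2}$ for every $s$. All three transitions in (1) are thus caused by censoring. For $s\gg N^{1/2}$, the rate $\theta_s$ is nevertheless smaller than both the lasso rate $(s/N)^{1/2}$ and the usual debiasing remainder $s/N$. It tends to zero with $1/N$ even without sparsity.

The explanation is that censoring needs time to distort the risk set. Early deaths are few but almost free of selection bias, and (1) comes from using the right number of them. The behavior of hazards near time zero has been used for identification in competing risks models by Heckman and Honoré (1989). Our procedure combines this idea with balancing weights of the kind used by Javanmard and Montanari (2014), Zubizarreta (2015) and Athey et al. (2018). For the lower bound we construct a censoring mechanism that cancels the marginal effect of a covariate exactly after a short initial period.

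Section 2 describes the procedure, and Section 3 gives its sure screening property. Section 4 presents the lower bound and the limits of marginal screening. Section 5 concludes, and the Appendix contains the proofs.

## 2. Screening procedure via balanced early deaths

Let $(X_i,\Delta_i,\mathbf Z_i)$, $i=1,\ldots,n$, be independent copies of $(X,\Delta,\mathbf Z)$, where $X=\min(T,C)$, $\Delta=I(T\le C)$ and $\mathbf Z\in\mathbb R^p$. Time is scaled so that the study ends at 1. The conditional hazard of $T$ is

$$
\lambda(u|\mathbf Z)=\lambda_0(u)\exp(\boldsymbol\beta^{\mathrm T}\mathbf Z),\qquad 0\le u\le1,
$$

where $\lambda_0$ is unknown and $\boldsymbol\beta$ has at most $s$ nonzero entries. Write $\Lambda_0(u)=\int_0^u\lambda_0$, $Y(u)=I(X\ge u)$ and $\widetilde{\mathbf Z}=(1,\mathbf Z^{\mathrm T})^{\mathrm T}$. We use $|\cdot|_q$ for vector norms and $\|\cdot\|_q$ for $L^q$ norms of random variables. Throughout, $p\ge n\ge2$ and $N\ge4$.

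The procedure uses residuals $R_j=Z_j-m_j(\mathbf Z_{-j})$, where $m_j$ is a given approximation to $E(Z_j|\mathbf Z_{-j})$. For independent centered covariates, $R_j=Z_j$.

Define

$$
\rho=\min\{1,(s/N)^{1/2}\},\qquad t=\frac1{N\theta_s^2}.
$$

Here $\rho$ is the accuracy of a pilot estimator, and $[0,t]$ is the period whose deaths enter the screening statistic. In the four ranges of (1), $t$ equals $1$, $N^{1/2}/s$, $s^{-1/3}$ and $N^{-1/3}$. Direct substitution gives $N^{-1/2}\le\theta_s\le\rho$ and

$$
\min(\rho t,\rho^2\sqrt t)\le\theta_s,\qquad\text{with equality if } s\ge N^{1/2}.\tag{2}
$$

Split the sample into $\lfloor n/4\rfloor$ disjoint pairs and a second part containing the remaining subjects. Let $\mathbb E_n$ denote the average over the second part. The procedure has tuning constants $M,A_0,\ldots,A_4$ and three steps.

**(a) Pilot estimator.** If $s>N$, set $\widehat{\boldsymbol\beta}=\mathbf 0$. Otherwise define a vector $\mathbf D$ for each pair. If one member dies while the other is at risk, $\mathbf D$ is the covariate vector of the former minus that of the latter. In all other cases $\mathbf D=\mathbf 0$. Minimize

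$$
\frac1{\lfloor n/4\rfloor}\sum_{\text{pairs}}\log\{1+\exp(-\mathbf b^{\mathrm T}\mathbf D)\}+A_0N^{-1/2}|\mathbf b|_1
\quad\text{over }|\mathbf b|_2\le L,
$$

where $L$ is the bound in condition C2 below. This is a penalized version of the matched-pair likelihood of Holt and Prentice (1974). Obtain $\widehat{\boldsymbol\beta}$ by keeping the $s$ entries of the minimizer that are largest in absolute value.

**(b) Balancing.** For each $j$, let $\mathbf b_j$ be $\widehat{\boldsymbol\beta}$ with its $j$th entry set to zero, and put $v_j=I(|\mathbf b_j^{\mathrm T}\mathbf Z|\le M)$. Let $u_k=kt/n$. For $k=0,\ldots,n-1$, choose weights $\zeta_{jk}=(\zeta_{ijk})_i$ on the second part such that

$$
\max_i|\zeta_{ijk}|\le A_2t,\qquad
\Big|\mathbb E_n\Big[v_j\big\{Y(u_k)\zeta_{jk}-(1-Y(u_k))R_j\big\}\widetilde{\mathbf Z}\Big]\Big|_\infty\le A_3\sqrt{t/N}.\tag{3}
$$

We take the solution of least Euclidean norm, or zero if there is no solution. Put $\zeta_j(u)=\zeta_{jk}$ for $u_k<u\le u_{k+1}$. The weights pass the residuals of subjects who have left the risk set to those who remain.

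**(c) Selection.** Compute

$$
U_j=t^{-1}\,\mathbb E_n\Big[\Delta I(X\le t)\,v_j\,e^{-\mathbf b_j^{\mathrm T}\mathbf Z}\{R_j+\zeta_j(X)\}\Big]
$$

and select

$$
\widehat{\mathcal A}_s=\{j:\ |\widehat\beta_j|>2A_1\rho\ \text{ or }\ |U_j|>2A_4\theta_s\}.
$$

The procedure solves polynomially many convex programs. It estimates neither the baseline hazard nor the censoring distribution.

## 3. Sure screening property

Fix $L\ge2$. Call a variable $W$ *$L$-sub-Gaussian* if $E\exp(W^2/L^2)\le2$. We impose three conditions.

**C1.** $E\mathbf Z=\mathbf 0$. The variables $\mathbf a^{\mathrm T}\mathbf Z$ with $|\mathbf a|_2=1$, and the residuals $R_j$, are $L$-sub-Gaussian with second moments at least $1/L$. Moreover, $\|E(R_j|\mathbf Z_{-j})\|_2\le LN^{-1/2}$ for all $j$.

**C2.** The Cox model holds with $1/L\le\lambda_0\le L$, $|\boldsymbol\beta|_2\le L$, and at most $s$ nonzero coefficients.

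**C3.** $T$ and $C$ are independent given $\mathbf Z$, $C\le1$, and on $[0,1)$ the censoring time has a conditional hazard bounded by $L$.

Condition C1 covers independent standardized sub-Gaussian covariates with unknown laws. It covers Gaussian covariates with a known covariance matrix whose eigenvalues are bounded away from zero and infinity, as in the model-X framework (Candès et al., 2018). That matrix may also be unknown if its inverse has a bounded number of nonzero entries per row, as in the autoregressive design of Liu et al. (2018). In this case lasso regressions on a separate subsample supply the $m_j$ with high probability as $N\to\infty$ (Bickel et al., 2009). Condition C3 asks for no sparsity, smoothness or model for the censoring hazard.

**Theorem 1.** *There are tuning constants and positive constants $c_1,\ldots,c_4$, all depending only on $L$, with the following property. Under C1–C3, with probability at least $1-c_3/n$,*

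$$
\{j:|\beta_j|\ge c_1\theta_s\}\subset\widehat{\mathcal A}_s\subset\{j:|\beta_j|\ge c_2\theta_s\},
\qquad|\widehat{\mathcal A}_s|\le c_4N^{3/4}.
$$

In particular, no inactive variable is selected. The active set is recovered exactly if all its coefficients are at least $c_1\theta_s$ in absolute value.

When $s$ is unknown, run the procedure with $s'=1,2,4,\ldots$, up to the first power of two exceeding $N$. Let $\widehat{\mathcal A}$ be the union of those sets $\widehat{\mathcal A}_{s'}$ that have at most $c_4N^{3/4}$ elements.

**Corollary 1.** *We have $|\widehat{\mathcal A}|\le c_4N^{3/4}(2+\log_2N)$. Under C1–C3, whatever the value of $s$, the set $\widehat{\mathcal A}$ contains every $j$ with $|\beta_j|\ge\sqrt2c_1\theta_s$, with probability at least $1-c_3/n$.*

For large $n$ this list is much shorter than the customary $n/\log n$.

## 4. Optimality and the limits of marginal screening

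The first result of this section applies to all procedures, whatever their computational cost.

**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds for $p\ge n^3$ and $1\le s\le p$. Let $\widetilde{\mathcal A}$ be any possibly randomized rule that selects at most $n$ variables. Then there are a model satisfying C1–C3, with $\mathbf Z$ standard normal and $\lambda_0=1$, and an index $j$ with $\beta_j=c\theta_s$, such that*

$$
\Pr(j\in\widetilde{\mathcal A})\le5p^{-1/5}.
$$

Theorems 1 and 2 establish (1). For $s>N^{1/2}$, the other nonzero coefficients in the least favorable models are of order $N^{-1/2}$. Thus (1) is the threshold for retaining an effect in the presence of weaker ones. We do not claim that it is necessary when every nonzero coefficient is known to exceed the threshold.

The next result confirms that the loss relative to $N^{-1/2}$ is due to the dependence of censoring on the covariates.

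**Proposition 1.** *Suppose that C1–C3 hold and $C$ is independent of $(T,\mathbf Z)$. With probability at least $1-1/p$,*

$$
\max_j\Big|n^{-1}\sum_{i=1}^n\Delta_iR_{ij}-\kappa_j\beta_j\Big|\le cN^{-1/2},
$$

*where $1/c\le\kappa_j\le c$ and $c$ depends only on $L$.*

A *marginal rule* applies one function to each of the $p$ samples $(Z_{ij},X_i,\Delta_i)_{i\le n}$ and keeps the $d$ covariates with the largest values, breaking ties at random. Consider

$$
V_j=(nt_0)^{-1}\sum_{i=1}^n\Delta_iI(X_i\le t_0)R_{ij},\qquad t_0=N^{-1/3}.
$$

For independent covariates, ranking by $|V_j|$ is a marginal rule. The first bound below does not require the Cox model.

**Theorem 3.**

(1) *Suppose that C1 and C3 hold and that $T$ has hazard $\lambda_0(u)\ell(u,\mathbf Z)$, where $1/L\le\lambda_0\le L$, $\|\ell(u,\mathbf Z)\|_4\le L'$ and $\|\ell(u,\mathbf Z)-\ell(0,\mathbf Z)\|_2\le L'u$. Put $\alpha_j=E\{\ell(0,\mathbf Z)R_j\}$. With probability at least $1-1/p$,*

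$$
\max_j|V_j-t_0^{-1}\Lambda_0(t_0)\alpha_j|\le c(L,L')N^{-1/3}.
$$

*Under C2, if $d\ge L^2N^{2/3}$, then with the same probability the $d$ largest $|V_j|$ include every $j$ with $|\beta_j|\ge c(L)N^{-1/3}$.*

(2) *Let $p\ge n^3$, and let the covariates be independent and either all standard normal or all uniform on $\{-1,1\}$. There is a model satisfying C1–C3 with $\boldsymbol\beta=(cN^{-1/3},c',0,\ldots,0)^{\mathrm T}$, for absolute constants $c,c'>0$, in which every marginal rule with $d\le n$ retains $Z_1$ with probability at most $5p^{-1/5}$.*

Part (2) shows that Theorem 1 of Liu et al. (2018) needs a stronger censoring assumption than the one stated there. Take binary covariates and $p=n^3$. Their condition for continuous covariates is then void. Their separation condition holds for the set $\{1,2\}$ with a gap of order $(\log n/n)^{1/3}$, far above the $n^{-1/2}\log n$ that they require. Yet their filter is a marginal rule, so it discards $Z_1$ with probability tending to one. The step affected is the use of a Kaplan–Meier inequality within slices in their Lemma 2. It requires independence of $T$ and $C$ within each slice, which does hold in their simulations.

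## 5. Conclusion

Under C1–C3 and for $p\ge n^3$, covariate-dependent censoring leaves the order of the screening threshold unchanged up to sparsity $(n/\log p)^{1/2}$. Beyond that point it raises the threshold through two intermediate regimes to $(\log p/n)^{1/3}$, and no further. With independent covariates, marginal rules pay the full cost even when only two variables are active. A pilot fit and balancing weights remove as much of the cost as can be removed. These are results about rates. The constants are not sharp, and the choice of tuning constants in small samples remains to be studied.

## Appendix. Proofs of theoretical results

The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on $L$ and on tuning constants already chosen. We choose these in the order $M,A_0,\ldots,A_4$. Let $H(u|\mathbf Z)=\Pr(X\ge u|\mathbf Z)$. By C2 and C3, for $0\le u\le1$,

$$
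H(u|\mathbf Z)\ge\exp(-L-Le^{\boldsymbol\beta^{\mathrm T}\mathbf Z}),\qquad
1-H(u|\mathbf Z)\le Lu(1+e^{\boldsymbol\beta^{\mathrm T}\mathbf Z}).\tag{A.1}
$$

We begin with two elementary facts.

**Lemma 1.** (i) *There is $\epsilon>0$, depending only on $L$, with the following property. Let $W$ be $\mathbf a^{\mathrm T}\widetilde{\mathbf Z}$, $\mathbf a^{\mathrm T}(\mathbf Z_1-\mathbf Z_2)$ or $R_j$. If $\Pr(F^c)\le\epsilon$, then $E(W^2I_F)\ge EW^2/2$ and $E(|W|I_F)\gtrsim\|W\|_2$.*

(ii) *Let $1/N\le a\le1$ and $|W|\le J\,w(\mathbf Z)$, where $0\le J\le1$, $\|E(J|\mathbf Z)\|_2\lesssim a$, and $\|w(\mathbf Z)\|_q\lesssim q$ for all $q\ge1$. With probability at least $1-p^{-5}$, the average of $n/2$ or more independent copies of $W$ is within $O(\sqrt{a/N})$ of $EW$.*

**Proof.** In (i), C1 gives $\|W\|_4\lesssim\|W\|_2$. The claims follow from

$$
E(W^2I_{F^c})\le\|W\|_4^2\Pr(F^c)^{1/2},\qquad E(W^2I_F)\le\{E(|W|I_F)\}^{2/3}(EW^4)^{1/3}.
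$$

In (ii), $E|W|^q\le\|E(J|\mathbf Z)\|_2\|w\|_{2q}^q\le a\,c^qq!$ for all integers $q\ge2$. Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10) bounds the deviation by a multiple of $\sqrt{a/N}+1/N$, and $1/N\le\sqrt{a/N}$. □

Fix $M$ so that $\Pr(|\mathbf a^{\mathrm T}\mathbf Z|>M)\le\epsilon/4$ whenever $|\mathbf a|_2\le L$. The proof of the next lemma follows the convexity argument of van de Geer (2008).

**Lemma 2.** *For suitable $A_0$ and $A_1\ge L$, we have $|\widehat{\boldsymbol\beta}-\boldsymbol\beta|_2\le A_1\rho$ with probability at least $1-1/p$.*

**Proof.** The case $s>N$ is immediate, so let $s\le N$. Given $\mathbf Z_1,\mathbf Z_2$, subject $i\in\{1,2\}$ dies while the other is at risk with probability

$$
e^{\boldsymbol\beta^{\mathrm T}\mathbf Z_i}\int_0^1H(u|\mathbf Z_1)H(u|\mathbf Z_2)\,d\Lambda_0(u).
$$

Let $\pi$ be the sum of these two probabilities. Put $\mathbf D_0=\mathbf Z_1-\mathbf Z_2$, $\psi(y)=\log(1+e^y)$, $l_{\mathbf b}=\psi(-\mathbf b^{\mathrm T}\mathbf D)$ and $\mathbf h=\mathbf b-\boldsymbol\beta$. Then

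$$
E(l_{\mathbf b}-l_{\boldsymbol\beta})=E\big[\pi\{\psi(\mathbf b^{\mathrm T}\mathbf D_0)-\psi(\boldsymbol\beta^{\mathrm T}\mathbf D_0)-\psi'(\boldsymbol\beta^{\mathrm T}\mathbf D_0)\mathbf h^{\mathrm T}\mathbf D_0\}\big].
$$

The integrand is nonnegative. By (A.1), it is $\gtrsim(\mathbf h^{\mathrm T}\mathbf D_0)^2$ when $|\mathbf b^{\mathrm T}\mathbf Z_i|$ and $|\boldsymbol\beta^{\mathrm T}\mathbf Z_i|$ are at most $M$ for $i=1,2$. Lemma 1(i) therefore gives $E(l_{\mathbf b}-l_{\boldsymbol\beta})\ge c_0|\mathbf h|_2^2$ for $|\mathbf b|_2\le L$, with $c_0>0$.

For $r>0$, let $\Xi_r$ be the supremum, over $|\mathbf h|_1\le r$, of the absolute difference between the pair average of $l_{\mathbf b}-l_{\boldsymbol\beta}$ and its mean. Let $\overline{\mathbf D}$ be the average of the vectors $\mathbf D$ multiplied by independent random signs. Since $\psi$ is 1-Lipschitz, symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) give

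$$
Ee^{a\Xi_r}\le E\exp(4ar|\overline{\mathbf D}|_\infty)\le2p\exp(ca^2r^2/n),\qquad a>0.
$$

Write $\nu=A_0N^{-1/2}$. If $A_0$ is large enough, then for each fixed $r$ we have $\Xi_r\le\nu r/4$ with probability at least $1-1/p$. Take $r=8\nu s/c_0$ and work on this event.

Let $\widehat{\mathbf b}$ be the minimizer in step (a), and let $\mathbf h=x(\widehat{\mathbf b}-\boldsymbol\beta)$ with $x=\min(1,r/|\widehat{\mathbf b}-\boldsymbol\beta|_1)$. By convexity, the objective at $\boldsymbol\beta+\mathbf h$ is at most its value at $\boldsymbol\beta$. As $\boldsymbol\beta$ has at most $s$ nonzero entries,

$$
c_0|\mathbf h|_2^2+\nu|\mathbf h|_1\le\nu r/4+2\nu\sqrt s\,|\mathbf h|_2\le\nu r/2+c_0|\mathbf h|_2^2/2.
$$

Hence $|\mathbf h|_1\le r/2$, so $x=1$, and $|\widehat{\mathbf b}-\boldsymbol\beta|_2^2\le\nu r/c_0\lesssim s/N$. Finally, $|\widehat{\boldsymbol\beta}-\widehat{\mathbf b}|_2\le|\boldsymbol\beta-\widehat{\mathbf b}|_2$, because $\widehat{\boldsymbol\beta}$ is a best $s$-term approximation to $\widehat{\mathbf b}$. □

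In Lemmas 3–5 we condition on the pairs and write $\mathbf h_j=\boldsymbol\beta-\mathbf b_j$. Note that $|\mathbf b_j|_2\le L$ and $|\mathbf h_j|_2\le2L$.

**Lemma 3.** *We have $E(v_je^{\mathbf h_j^{\mathrm T}\mathbf Z}R_j)=\kappa_j\beta_j+O(N^{-1/2})$, where $\kappa_j\asymp1$.*

**Proof.** Put $W_x=\mathbf h_j^{\mathrm T}\mathbf Z-x\beta_jR_j$. The $j$th entry of $\mathbf b_j$ is zero, so $v_j$ and $W_1$ are functions of $\mathbf Z_{-j}$. By C1 and the Cauchy–Schwarz inequality, $E(v_je^{W_1}R_j)=O(N^{-1/2})$. Also,

$$
E\{v_j(e^{W_0}-e^{W_1})R_j\}=\kappa_j\beta_j,\qquad\kappa_j=\int_0^1E(v_jR_j^2e^{W_x})\,dx.
$$

Sub-Gaussianity gives $E(R_j^2e^{\pm W_x})\lesssim1$, so $\kappa_j\lesssim1$. By Lemma 1(i),

$$
E(v_jR_j^2e^{W_x})\ge\frac{\{E(v_jR_j^2)\}^2}{E(R_j^2e^{-W_x})}\gtrsim1.\qquad\square
$$

For a function $g$ of $\mathbf Z$, define the imbalance

$$
B_{jk}(g)=\mathbb E_n\{v_jY(u_k)\zeta_{jk}\,g\}-E\{v_j(1-Y(u_k))R_j\,g\}.
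$$

The bound on the weights, (A.1) and Hölder's inequality give

$$
|B_{jk}(g)|\lesssim t\,(\mathbb E_n|g|+\|g\|_2).\tag{A.2}
$$

The next lemma gives a second bound for linear functions.

**Lemma 4.** *For suitable $A_2$ and $A_3$, with probability $1-O(1/p)$, all the systems (3) have solutions and*

$$
\max_{j,k,l}|B_{jk}(\widetilde Z_l)|\lesssim\sqrt{t/N}.\tag{A.3}
$$

**Proof.** Fix $j$ and $k$, and write $H=H(u_k|\mathbf Z)$. For $\mathbf a\in\mathbb R^{p+1}$, (A.1), Hölder's inequality and Lemma 1(i) give

$$
|E\{v_j(1-H)R_j\,\mathbf a^{\mathrm T}\widetilde{\mathbf Z}\}|\lesssim t|\mathbf a|_2\lesssim t\,E(v_jH|\mathbf a^{\mathrm T}\widetilde{\mathbf Z}|).
$$

The expectation on the left is thus a linear functional of norm $O(t)$ on the affine functions in $L^1(v_jH\,dP)$. By the Hahn–Banach theorem, for a suitable $A_2$ there is a function $\zeta^*(\mathbf Z)$ with $|\zeta^*|\le A_2t$ and

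$$
E\{v_jY(u_k)\zeta^*\widetilde{\mathbf Z}\}=E\{v_j(1-Y(u_k))R_j\widetilde{\mathbf Z}\}.
$$

Apply Lemma 1(ii) with $a=t$ to every coordinate, taking $J=t$ on the left and $J=1-Y(u_k)$ on the right. There are at most $4p^3$ averages in all. With probability $1-O(1/p)$, each is within $O(\sqrt{t/N})$ of its mean. For large $A_3$, the weights $\zeta^*(\mathbf Z_i)$ then satisfy (3). For the weights actually chosen, (A.3) follows from (3) and the bound on the right-hand averages. □

We also need the following martingale inequality (van de Geer, 1995, Lemma 2.1). If $\mathcal M$ is a locally square integrable martingale that starts at zero and has jumps bounded by $a$, then

$$
\Pr(|\mathcal M_t|\ge x,\ \langle\mathcal M\rangle_t\le V)\le2\exp\Big\{-\frac{x^2}{2(V+ax)}\Big\}.\tag{A.4}
$$

**Lemma 5.** *Suppose that $|\widehat{\boldsymbol\beta}-\boldsymbol\beta|_2\le A_1\rho$. For a suitable $A_4$, with probability $1-O(1/n)$, every $j$ with $|\widehat\beta_j|\le2A_1\rho$ satisfies $|U_j-\kappa_j'\beta_j|\le A_4\theta_s$, where $\kappa_j'\asymp1$.*

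**Proof.** For such $j$ we have $|\mathbf h_j|_2\le3A_1\rho$. Put

$$
g_0=e^{\mathbf h_j^{\mathrm T}\mathbf Z},\qquad g_1=g_0-1,\qquad g_2=g_0-1-\mathbf h_j^{\mathrm T}\mathbf Z.
$$

By C1, $\|g_q\|_4\lesssim\rho^q$ for $q=0,1,2$. Markov's inequality for the fourth central moment gives $\Pr(\mathbb E_n|g_q|>2\|g_q\|_4)\lesssim n^{-2}$. Since $\widehat{\boldsymbol\beta}$ has at most $N\le n$ nonzero entries, there are at most $n+1$ distinct vectors $\mathbf h_j$. Thus, with probability $1-O(1/n)$,

$$
\mathbb E_n|g_q|\lesssim\rho^q\quad\text{for } q=0,1,2\text{ and all the indices } j\text{ considered}.\tag{A.5}
$$

Split $tU_j$ into the part containing $R_j$ and the part containing $\zeta_j$. The first is an average of independent variables with mean

$$
\int_0^tE\{v_jY(u)R_jg_0\}\,d\Lambda_0(u).
$$

Because $v_je^{-\mathbf b_j^{\mathrm T}\mathbf Z}\le e^M$, Lemma 1(ii) applies with $J=\Delta I(X\le t)$. It bounds the deviation from this mean by $O(\sqrt{t/N})$, for all $j$, with probability $1-O(1/p)$.

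For the second part, use the filtration generated by all covariates and by the deaths and censorings observed so far. The weights $\zeta_j(u)$ are predictable. By C3, the death process of a subject has intensity $Y(u)\lambda_0(u)e^{\boldsymbol\beta^{\mathrm T}\mathbf Z}$. The second part therefore equals

$$
\int_0^t\mathbb E_n\{v_jY(u)\zeta_j(u)g_0\}\,d\Lambda_0(u)
$$

plus a martingale. The martingale has jumps $O(1/n)$ and predictable variation $O(t\,\mathbb E_ng_0/n)$. By (A.4) and $Nt\ge1$, it is $O(\sqrt{t/N})$ for all $j$ on the event (A.5), apart from a set of probability $O(1/p)$.

In both integrals, replace $Y(u)$ by $Y(u_k)$ on $(u_k,u_{k+1}]$. For each subject this changes the integrand on a set of length at most $t/n$, so the total error is $O(t/n)$. The two integrands now add up to $E(v_jg_0R_j)+B_{jk}(g_0)$. Divide by $t$, recall that $(Nt)^{-1/2}=\theta_s$, and apply Lemma 3. With $\kappa_j'=\kappa_j\Lambda_0(t)/t\asymp1$, we obtain

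$$
|U_j-\kappa_j'\beta_j|\lesssim\theta_s+\max_k|B_{jk}(g_0)|.
$$

We bound the last term in two ways. Writing $g_0=1+g_1$ and using (A.2), (A.3) and (A.5) gives

$$
|B_{jk}(g_0)|\lesssim\sqrt{t/N}+\rho t.
$$

If $s\le N$, then $\mathbf h_j$ has at most $2s$ nonzero entries, so $|\mathbf h_j|_1\lesssim\sqrt s\,\rho=\sqrt N\rho^2$. Writing $g_0=1+\mathbf h_j^{\mathrm T}\mathbf Z+g_2$ then gives

$$
|B_{jk}(g_0)|\lesssim(1+|\mathbf h_j|_1)\sqrt{t/N}+\rho^2t\lesssim\sqrt{t/N}+\rho^2\sqrt t.
$$

If $s>N$, then $\rho=1$ and the first bound implies the second. In all cases (2) yields $|B_{jk}(g_0)|\lesssim\theta_s$. □

**Proof of Theorem 1.** Work on the events of Lemmas 2 and 5. If $|\widehat\beta_j|>2A_1\rho$, then $j$ is selected and $|\beta_j|>A_1\rho\ge\theta_s$. Otherwise Lemma 5 applies. In that case $j$ is selected if $\kappa_j'|\beta_j|>3A_4\theta_s$, and only if $\kappa_j'|\beta_j|>A_4\theta_s$. This proves both inclusions.

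The second inclusion gives $|\widehat{\mathcal A}_s|\le\min\{s,L^2/(c_2\theta_s)^2\}$. This is $O(N^{3/4})$, because $\theta_s\ge N^{-3/8}$ for $s\ge N^{3/4}$. □

**Proof of Corollary 1.** The size bound holds by construction. If $s\le N$, apply Theorem 1 with the power of two $s'\in[s,2s)$, for which $\theta_{s'}\le\sqrt2\theta_s$. If $s>N$, the last set computed equals $\widehat{\mathcal A}_s$. □

The lower bounds rest on the next lemma. In it, $\xi$ is the covariate to be hidden and $U$ is the rest of the risk score. The constants in the lemma are absolute.

**Lemma 6.** *Let $\xi$ and $U$ be independent, and either both standard normal or both uniform on $\{-1,1\}$. There is $\epsilon_0\in(0,1/2]$ such that the following holds whenever $0<\sigma,\gamma\le\epsilon_0$ and $0<\theta\le\sigma\gamma$. Let $T$ have hazard $\exp(\theta\xi+\sigma U)$. There is a censoring time $C\le1$, independent of $T$ given $(\xi,U)$ and with hazard in $[1/4,3/4]$ on $[0,1)$, and there is a probability measure $Q$, such that*

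$$
\chi_1:=E\int(\bar f_\xi-1)^2dQ\lesssim\frac{\theta^3}{\sigma\gamma},\qquad
\chi_2:=E\int(f_{\xi,U}-1)^2dQ\lesssim\sigma^2+\frac{\gamma\theta}{\sigma}.
$$

*Here $f_{z,w}$ is the $Q$-density of $(X,\Delta)$ given $(\xi,U)=(z,w)$, and $\bar f_z=Ef_{z,U}$.*

**Proof.** Put $x=\theta z/\sigma$, $\eta=\theta z+\sigma w=\sigma(w+x)$ and $S(u|z,w)=\exp(-ue^\eta)$.

*Step 1: a reweighting that cancels the effect of $z$.* Define the two-dimensional vectors

$$
F(u,y)=\exp(-ue^{\sigma y})\Big(1,\ \int_0^ye^{\sigma y'}dy'\Big)^{\mathrm T},\qquad
\mu=EF(u,U+x),\qquad\widetilde\mu=E\{\operatorname{sgn}(U)F(u,U+x)\}.
$$

By dominated convergence, $\mu$ and $\widetilde\mu$ are smooth functions of $(u,\sigma,x)\in[0,1]\times[-1,1]^2$. At $\sigma=x=0$ they equal $e^{-u}(1,0)^{\mathrm T}$ and $e^{-u}(0,E|U|)^{\mathrm T}$. Hence there is $x_0>0$ such that, for $|\sigma|,|x|\le x_0$, the equation

$$
a\mu+b\widetilde\mu=EF(u,U)-\mu
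$$

has a unique solution $(a,b)$, which is smooth and vanishes at $x=0$. The function $D(u,z,w)=a+b\operatorname{sgn}(w)$ thus satisfies $|D|+|\partial_uD|\lesssim|x|$. The first coordinate of the equation, and the first plus $\sigma$ times the second, give

$$
\begin{aligned}
E\{(1+D)S(u|z,U)\}&=ES(u|0,U),\\
E\{(1+D)e^{\theta z+\sigma U}S(u|z,U)\}&=E\{e^{\sigma U}S(u|0,U)\}.
\end{aligned}\tag{A.6}
$$

*Step 2: the censoring law.* Let $t_z=|x|/\gamma$. Put $r(u)=\min(1,u/t_z)$ if $0<|x|\le x_0$, and $r=D=0$ otherwise. Define

$$
G(u|z,w)=\Pr(C>u|z,w)=e^{-u/2}\{1+r(u)D(u,z,w)\},\qquad0\le u<1,
$$

and place the remaining mass at 1. We have $G(0|z,w)=1$ and

$$
|rD|\lesssim\min(|x|,x_0),\qquad|\partial_u(rD)|\lesssim\min(|x|,x_0)+\gamma I(u<t_z).\tag{A.7}
$$

If $x_0$ and then $\epsilon_0\le x_0$ are small enough, $G$ is a survival function with hazard in $[1/4,3/4]$.

Take as reference measure Lebesgue measure on $[0,1)$ for each value of $\Delta$, plus a unit mass at $(X,\Delta)=(1,0)$. The conditional density $q_{z,w}$ of $(X,\Delta)$ is $e^\eta SG$ for deaths, $-S\partial_uG$ for censorings, and $S(1)G(1-)$ at the atom. Let $\bar q_z=Eq_{z,U}$, and let $Q$ have density $\bar q_0$. This density is bounded below by an absolute constant. It therefore suffices to bound squared differences of densities.

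*Step 3: the bound on $\chi_2$.* Let $q^\circ$ be the density for constant death and censoring hazards $1$ and $1/2$. The functions $\exp(-ue^\eta)$ and $e^\eta\exp(-ue^\eta)$ have $\eta$-derivatives that are $O(e^{|\eta|})$. Together with (A.7), this gives

$$
|q_{z,w}-q^\circ|\lesssim e^{|\eta|}\{|\eta|+|x|+\gamma I(u<t_z)\},\qquad|\bar q_0-q^\circ|\lesssim\sigma.
$$

Squaring and integrating yields $\chi_2\lesssim\sigma^2+\theta^2+\theta^2/\sigma^2+\gamma\theta/\sigma$. The stated bound follows from $\theta\le\sigma\gamma$.

*Step 4: the bound on $\chi_1$.* Put $A(u)=ES(u|z,U)-ES(u|0,U)$. Then

$$
|A'(u)|\lesssim\theta|z|e^{|z|},\qquad|A(u)|\lesssim u\,\theta|z|e^{|z|}.
$$

By (A.6), the probabilities of being at risk at time $u$ under $\bar q_z$ and $\bar q_0$ differ by $e^{-u/2}(1-r)A$. The death densities differ by $-e^{-u/2}(1-r)A'$. The death and censoring densities add up to minus the derivative of the at-risk probability. Hence the censoring densities differ by

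$$
e^{-u/2}\{(1-r)/2+r'\}A.
$$

Since $0\le ur'(u)\le1$, all three differences are $O(\theta|z|e^{|z|})$.

If $t_z<1$, then $|x|<\gamma\le x_0$, and the differences vanish for $u>t_z$, including at the atom. In every case they are therefore supported on a set of reference measure at most $3t_z$. As $t_z=\theta|z|/(\sigma\gamma)$,

$$
\chi_1\lesssim\frac{\theta^3}{\sigma\gamma}E(|\xi|^3e^{2|\xi|}).\qquad\square
$$

**Proof of Theorem 2.** We use the second moment method for sparse mixtures, as in Ingster et al. (2010) and Cai and Guo (2017). Let $m=\lfloor p/2\rfloor$ and $\theta=\varepsilon^2\theta_s$, where $\varepsilon\le\epsilon_0$ is a small absolute constant.

Suppose first that $s>N^{1/2}$. Put

$$
s'=\min(s,\lfloor N\rfloor)-1,\qquad\sigma=\varepsilon\rho,\qquad\gamma=\varepsilon\min(1,\rho/\sqrt t).
$$

Then $N\rho^2/2\le s'\le n$. By (2), $\theta=\sigma\gamma t\le\sigma\gamma$, so Lemma 6 gives

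$$
\chi_1\lesssim\theta^2t=\varepsilon^4/N,\qquad\chi_2\lesssim\sigma^2+\gamma^2t\le4\varepsilon^2s'/N.
$$

Choose $\varepsilon$ so that $n\chi_1$ and $n\chi_2/s'$ are at most $(\log p)/4$.

For $j\le m$ and a set $\mathcal S\subset\{m+1,\ldots,p\}$ of size $s'$, use the model of Lemma 6 with

$$
\xi=Z_j,\qquad U=U_{\mathcal S}=\frac1{\sqrt{s'}}\sum_{l\in\mathcal S}Z_l.
$$

It satisfies C1–C3 with $R_l=Z_l$, and $\beta_j=\theta$. Let $P_j$ be the law of the sample when $\mathcal S$ is drawn uniformly. Let $P_0$ be its law when $(X,\Delta)\sim Q$ is independent of $\mathbf Z$.

For standard normal variables $U,U'$ that are jointly normal with correlation $\omega\in[0,1]$, the Hermite expansion gives

$$
E\{g(U)g(U')\}\le\{Eg(U)\}^2+\omega\operatorname{Var}g(U).
$$

The correlation of $U_{\mathcal S}$ and $U_{\mathcal S'}$ is $|\mathcal S\cap\mathcal S'|/s'$. For one observation it follows that

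$$
E_0(f_{Z_j,U_{\mathcal S}}f_{Z_j,U_{\mathcal S'}})\le1+\chi_1+\chi_2|\mathcal S\cap\mathcal S'|/s'.
$$

For independent $\mathcal S$ and $\mathcal S'$, the overlap is hypergeometric. Its exponential moments are at most those of the corresponding binomial variable (Hoeffding, 1963, Theorem 4). Since $s'\le p^{1/3}$,

$$
E_0\Big(\frac{dP_j}{dP_0}\Big)^2\le p^{1/4}E\,p^{|\mathcal S\cap\mathcal S'|/4}\le p^{1/4}\exp(2s'^2p^{-3/4})\le e^2p^{1/4}.\tag{A.8}
$$

Now suppose that $s\le N^{1/2}$. Let $P_j$ correspond to death hazard $\exp(\theta Z_j)$ and censoring hazard $1/2$, and let $P_0$ correspond to $\theta=0$. By the derivative bounds in Step 3 of Lemma 6, the second moment of the likelihood ratio is at most $\{1+O(\theta^2)\}^n$. As $\theta^2=\varepsilon^4/N$, the final bound in (A.8) holds again for small $\varepsilon$.

In both cases $\sum_jP_0(j\in\widetilde{\mathcal A})\le n$. The Cauchy–Schwarz inequality gives

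$$
\frac1m\sum_{j=1}^mP_j(j\in\widetilde{\mathcal A})\le\Big(\frac{e^2p^{1/4}n}{m}\Big)^{1/2}\le e\sqrt3\,p^{-5/24}\le5p^{-1/5}.
$$

The left side is an average over admissible models, so one of them satisfies the bound. □

**Proof of Proposition 1.** Here $\Pr(\Delta=1|\mathbf Z)=\pi(\boldsymbol\beta^{\mathrm T}\mathbf Z)$, where $\pi(y)=1-E\exp\{-\Lambda_0(C)e^y\}$. We have $0<\pi'\le1/e$. Since $\Pr(C=1)\ge e^{-L}$, on each bounded interval $\pi'$ has a positive lower bound that depends only on $L$ and the interval. As in Lemma 3,

$$
E(\Delta R_j)=\beta_j\int_0^1E\{R_j^2\,\pi'(\boldsymbol\beta^{\mathrm T}\mathbf Z-x\beta_jR_j)\}\,dx+O(N^{-1/2}).
$$

The integral is of order one by Lemma 1(i). Lemma 1(ii) with $a=1$ and a union bound complete the proof. □

**Proof of Theorem 3.** (1) In this part the constants may also depend on $L'$. For $u\le t_0$,

$$
1-H(u|\mathbf Z)\le Lt_0+L\int_0^{t_0}\ell(u',\mathbf Z)\,du',
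$$

and the right side has $L^4$ norm $O(t_0)$. Hölder's inequality gives

$$
EV_j=t_0^{-1}\int_0^{t_0}E\{H(u|\mathbf Z)\ell(u,\mathbf Z)R_j\}\,d\Lambda_0(u)=t_0^{-1}\Lambda_0(t_0)\alpha_j+O(t_0).
$$

By Lemma 1(ii), $\max_j|V_j-EV_j|\lesssim(Nt_0)^{-1/2}=N^{-1/3}$ with probability at least $1-1/p$. This proves the first claim.

Under C2, Lemma 3 with $\mathbf b_j=\mathbf 0$ gives $\alpha_j=\kappa_j\beta_j+O(N^{-1/2})$. For large $c(L)$, every $j$ with $|\beta_j|\ge c(L)N^{-1/3}$ therefore outranks every $l$ with $|\beta_l|\le N^{-1/3}$. At most $L^2N^{2/3}$ coefficients exceed $N^{-1/3}$ in absolute value, which proves the second claim.

(2) Apply Lemma 6 with $\xi=Z_1$, $U=Z_2$, $\sigma=\gamma=\epsilon_0$ and $\theta=cN^{-1/3}$. Take $c\le\epsilon_0^2$ so small that $n\chi_1\le(\log p)/4$. Delete the second covariate, which can only improve the rank of $Z_1$.

Let $P_0$ be the law of the remaining data when $(X,\Delta)\sim Q$ is independent of the covariates. The likelihood ratio of their true law to $P_0$ has second moment $(1+\chi_1)^n\le p^{1/4}$. Under $P_0$ the $p-1$ marginal statistics are exchangeable, so $Z_1$ is retained with probability $d/(p-1)$. By the Cauchy–Schwarz inequality, its true retention probability is at most

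$$
\{p^{1/4}n/(p-1)\}^{1/2}\le5p^{-1/5}.\qquad\square
$$

## References

Athey, S., Imbens, G.W., Wager, S., 2018. Approximate residual balancing: debiased inference of average treatment effects in high dimensions. J. R. Stat. Soc. Ser. B 80, 597–623.

Bickel, P.J., Ritov, Y., Tsybakov, A.B., 2009. Simultaneous analysis of Lasso and Dantzig selector. Ann. Statist. 37, 1705–1732.

Boucheron, S., Lugosi, G., Massart, P., 2013. Concentration Inequalities. Oxford University Press.

Cai, T.T., Guo, Z., 2017. Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. Ann. Statist. 45, 615–646.

Candès, E., Fan, Y., Janson, L., Lv, J., 2018. Panning for gold: 'model-X' knockoffs for high dimensional controlled variable selection. J. R. Stat. Soc. Ser. B 80, 551–577.

Chen, S., Peng, H., Zhou, M., 2026. Model-free feature screening via revised Chatterjee's rank correlation for ultra-high dimensional censored data. arXiv:2603.27085.

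Fan, J., Lv, J., 2008. Sure independence screening for ultrahigh dimensional feature space. J. R. Stat. Soc. Ser. B 70, 849–911.

Fang, E.X., Ning, Y., Liu, H., 2017. Testing and confidence intervals for high dimensional proportional hazards models. J. R. Stat. Soc. Ser. B 79, 1415–1437.

Gorst-Rasmussen, A., Scheike, T., 2013. Independent screening for single-index hazard rate models with ultrahigh dimensional features. J. R. Stat. Soc. Ser. B 75, 217–245.

He, X., Wang, L., Hong, H.G., 2013. Quantile-adaptive model-free variable screening for high-dimensional heterogeneous data. Ann. Statist. 41, 342–369.

Heckman, J.J., Honoré, B.E., 1989. The identifiability of the competing risks model. Biometrika 76, 325–330.

Hoeffding, W., 1963. Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. 58, 13–30.

Holt, J.D., Prentice, R.L., 1974. Survival analyses in twin studies and matched pair experiments. Biometrika 61, 17–30.

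Huang, J., Sun, T., Ying, Z., Yu, Y., Zhang, C.H., 2013. Oracle inequalities for the lasso in the Cox model. Ann. Statist. 41, 1142–1165.

Ingster, Y.I., Tsybakov, A.B., Verzelen, N., 2010. Detection boundary in sparse regression. Electron. J. Stat. 4, 1476–1526.

Javanmard, A., Montanari, A., 2014. Confidence intervals and hypothesis testing for high-dimensional regression. J. Mach. Learn. Res. 15, 2869–2909.

Ledoux, M., Talagrand, M., 1991. Probability in Banach Spaces. Springer.

Liu, Y., Zhang, J., Zhao, X., 2018. A new nonparametric screening method for ultrahigh-dimensional survival data. Comput. Statist. Data Anal. 119, 74–85.

Mai, Q., Zou, H., 2015. The fused Kolmogorov filter: a nonparametric model-free screening method. Ann. Statist. 43, 1471–1497.

Song, R., Lu, W., Ma, S., Jeng, X.J., 2014. Censored rank independence screening for high-dimensional survival data. Biometrika 101, 799–814.

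van de Geer, S., 1995. Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. Ann. Statist. 23, 1779–1801.

van de Geer, S., 2008. High-dimensional generalized linear models and the lasso. Ann. Statist. 36, 614–645.

Yu, Y., Bradic, J., Samworth, R.J., 2021. Confidence intervals for high-dimensional Cox models. Statist. Sinica 31, 243–267.

Zhao, S.D., Li, Y., 2012. Principled sure independence screening for Cox models with ultra-high-dimensional covariates. J. Multivariate Anal. 105, 397–411.

Zubizarreta, J.R., 2015. Stable weights that balance covariates for estimation with incomplete outcome data. J. Amer. Statist. Assoc. 110, 910–922.
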